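# A Short Proof of Convergence and Local Differential Privacy under Dynamic Quantization in Distributed Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kui, Ma and Wu recently proposed a quantized gradient-tracking algorithm for streaming data over directed graphs, which converges almost surely and remains $(0,\delta^i)$-locally differentially private over infinitely many iterations. Their convergence proof uses three coupled moment inequalities, specially constructed norms and a vector supermartingale lemma. This paper gives a short proof without these tools. Since quantization errors and gradients are bounded, consensus holds on every sample path, after which one scalar supermartingale yields optimality. The proof also accounts for the dependence of the iterates on reused samples, which the original argument overlooks. Privacy follows by running the algorithm on two adjacent datasets with the same random numbers. Like the original proof, ours needs the left Perron vector of the row-stochastic weight matrix to be positive. A three-agent example shows that this condition, although missing from the printed hypotheses, cannot be dropped.

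**Key words:** Distributed online stochastic optimization; local differential privacy; stochastic quantization; coupling.

## 1 Introduction

In distributed online stochastic optimization, a network of agents minimizes an average of expected losses while the data arrive one sample at a time. The messages that make cooperation possible also carry information about these data. Randomizing the messages protects the agents, but the resulting errors must not destroy convergence.

Several methods address this difficulty over directed graphs. Pu [2] made gradient tracking robust to communication noise by tracking the cumulative gradient. Wang and Başar [3] combined this idea with decaying coupling weights and online eigenvector estimation to obtain almost sure convergence. Wang and Nedić [4] achieved exact convergence with a finite privacy budget. For streaming data, Chen and Wang [5] obtained mean-square convergence and local differential privacy (LDP) by injecting Laplace noise.

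Random quantization can replace injected noise [6]. In particular, Liu, Kawano and Cao [7] showed that randomized rounding with a decaying step gives $(0,\delta)$-differential privacy in linear control systems. Zhang, Kui, Ma and Wu [1] used such a quantizer in the recursion of [5]. Their results are almost sure convergence [1, Theorem 1] and $(0,\delta^i)$-LDP over an infinite horizon [1, Theorem 2].

The convergence proof in [1] is the only one we know for this algorithm. Following [3,4], it estimates the optimality gap and two squared disagreements in adapted norms, assembles a $3\times3$ system of inequalities, and applies a vector supermartingale lemma. The same scheme appears in the later work [8], while [9] merges three such quantities into one Lyapunov function. These schemes are designed for noise that is controlled only through its variance. Quantization errors are bounded, which permits a more direct argument.

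In this paper, we return to the approach used for distributed subgradient methods in [10,11], where disagreement is bounded first and the network average is studied afterwards. The tools are classical, and the contribution lies in showing that they suffice here. Specifically:

1) All conclusions of [1, Theorem 1] are derived from a deterministic estimate for linear recursions, a uniform estimate of the sampling error, and one descent inequality. No adapted norms or matrix inequalities occur. Beyond elementary probability, we quote only Hoeffding's inequality and the convergence of nonnegative supermartingales.

2) The privacy theorem is proved by a single coupling. This replaces the case analysis for the quantizer in [1,7] and both uses of the composition theorem in [1]. The sensitivity is bounded by the same lemma that gives consensus.

3) Two defects in [1] are repaired. Its proof treats past samples as independent of the current iterate (Remark 2), and its graph hypothesis omits a condition without which the convergence theorem is false (Remark 1 and Section 4).

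**Notations.** Let $[m]=\{1,\dots,m\}$, and let $\mathbf 1$ be the all-ones vector. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $y_t=\mathcal O(t^{-p})$ if $\|y_t\|\le K(t+1)^{-p}$ for some constant $K$ and all $t\ge0$, and $y_t=\mathcal O(q^t)$ if $\|y_t\|\le Kq^t$.

## 2 Problem Formulation and Preliminaries

### 2.1 Distributed Online Stochastic Optimization

As in [1], $m$ agents seek to solve

$$
\min_{\theta\in\mathbb R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E_{x\sim\Phi^i}[l_i(\theta,x)].
$$

By time $t$, agent $i$ has observed $x_0^i,\dots,x_t^i$, and it works with the empirical loss $f_t^i(\theta)=\frac1{t+1}\sum_{k=0}^t l_i(\theta,x_k^i)$.

**Assumption 1.** $F$ is convex, its level sets are bounded, and it attains its minimum $F^*$ at some $\theta^*$.

**Assumption 2.** For each $i$, the samples $x_0^i,x_1^i,\dots$ are independent with law $\Phi^i$, and $\mathbb E[\nabla l_i(\theta,x_k^i)]=\nabla f_i(\theta)$. For every data point $x$, the map $\nabla l_i(\cdot,x)$ is $L$-Lipschitz.

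**Assumption 3.** $\|\nabla l_i(\theta,x)\|_1\le d_l$ for all $i$, all $\theta$ and every data point $x$.

Consequently, $\nabla f_t^i$, $\nabla f_i$ and $\nabla F$ are $L$-Lipschitz and have norm at most $d_l$. The variance bound listed in [1] follows from Assumption 3 and is omitted.

Two auxiliary lemmas are needed. The first is a disagreement estimate of the type used in [10,11], and the second is a standard covering argument (cf. [12]).

**Lemma 1.** Let $P$ be a square matrix with $P^t-P_\infty=\mathcal O(q^t)$ for some matrix $P_\infty$ and some $q\in(0,1)$. Suppose that $y_{t+1}=Py_t+w_t$, where $\|w_t\|\le K(t+1)^{-p}$ and $p\ge0$. Then

$$
y_t-P_\infty y_t=\mathcal O(t^{-p}),\qquad y_{t+1}-y_t=\mathcal O(t^{-p}),
$$

with constants depending only on $P$, $p$, $K$ and $y_0$.

**Proof.** Since $P_\infty=\lim P^t$, we have $P_\infty P=PP_\infty=P_\infty$. Unrolling the recursion gives

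$$
y_t-P_\infty y_t=(P^t-P_\infty)y_0+\sum_{k=0}^{t-1}(P^k-P_\infty)w_{t-1-k}.
$$

For $k<t$ we have $t+1\le(k+2)(t-k)$, so the norm of the sum is at most

$$
K(t+1)^{-p}\sum_{k=0}^\infty(k+2)^p\|P^k-P_\infty\|. \tag{1}
$$

The series converges, which proves the first claim. The second follows from $y_{t+1}-y_t=(P-I)(y_t-P_\infty y_t)+w_t$. ∎

**Lemma 2.** Let Assumptions 2 and 3 hold, and let $\gamma\in(0,\frac12)$. For almost every realization of the data and every $i$,

$$
\sup_{\|\theta\|\le t}\|\nabla f_t^i(\theta)-\nabla f_i(\theta)\|=\mathcal O(t^{-\gamma}),
$$

where the constant may depend on the realization.

**Proof.** By Hoeffding's inequality [13], the mean of $n$ independent variables in $[-d_l,d_l]$ differs from its expectation by more than $s$ with probability at most $2e^{-ns^2/(2d_l^2)}$. Hence, for $t\ge1$, the probability that some coordinate of $\nabla f_t^i-\nabla f_i$ exceeds $t^{-\gamma}$ in absolute value somewhere on the grid $t^{-1}\mathbb Z^d\cap[-t,t]^d$ is at most

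$$
2d\,(2t^2+1)^d\exp\big(-t^{1-2\gamma}/(2d_l^2)\big).
$$

These bounds are summable, so by the Borel–Cantelli lemma this happens almost surely (a.s.) for only finitely many $t$. Every $\theta$ with $\|\theta\|\le t$ lies within $\sqrt d/t$ of the grid, and $\nabla f_t^i-\nabla f_i$ is $2L$-Lipschitz. Thus the supremum is eventually at most $\sqrt d\,(t^{-\gamma}+2L/t)$. It is always at most $2d_l$. ∎

### 2.2 Local Differential Privacy

Fix an agent $i$ and a horizon $T\le\infty$, together with all initial states and the data of the other agents. Let $\mathcal M(\mathcal D^i)$ be the list of all messages sent in the network at times $t<T$ when agent $i$ holds the dataset $\mathcal D^i=(x_t^i)_{t<T}$.

**Definition 1 (Adjacency).** Two datasets of agent $i$ are adjacent if they differ at exactly one time index.

**Definition 2 ($(0,\delta^i)$-LDP).** The algorithm is $(0,\delta^i)$-LDP for agent $i$ if $\mathbb P[\mathcal M(\mathcal D^i)\in\mathcal S]\le\mathbb P[\mathcal M(\mathcal D'^i)\in\mathcal S]+\delta^i$ for all adjacent $\mathcal D^i,\mathcal D'^i$ and all measurable $\mathcal S$.

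In [1], the mechanism consists of the messages of agent $i$, with its incoming messages held fixed. Our proof covers that version as well.

### 2.3 Dynamic Stochastic Quantizer

The quantizer of [1,7] rounds $y\in\mathbb R$ to one of the two neighboring multiples of the stepsize $d_t$, with probabilities that make the result unbiased. We use its familiar dithered form (cf. [14]),

$$
Q(y)=d_t\lfloor y/d_t+U\rfloor, \tag{2}
$$

where the *dither* $U$ is uniform on $[0,1)$. If $y=nd_t+z$ with $n\in\mathbb Z$ and $z\in(0,d_t]$, then (2) equals $(n+1)d_t$ with probability $z/d_t$ and $nd_t$ otherwise, exactly as in [1]. In particular,

$$
\mathbb E[Q(y)]=y,\qquad |Q(y)-y|\le d_t. \tag{3}
$$

Vectors are quantized coordinatewise. The dithers are mutually independent, and independent of the data and the initial states.

## 3 The Quantized Algorithm and Its Analysis

The agents communicate through two matrices $R,C\in\mathbb R^{m\times m}$. For a matrix $W$, the graph $\mathcal G_W$ has an edge from $j$ to $i$ when $W_{ij}>0$. A *root* is a vertex from which every vertex can be reached, so a graph has a root exactly when it contains a spanning tree.

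**Assumption 4.** The matrix $A=I+R$ is row-stochastic, the matrix $B=I+C$ is column-stochastic, and their diagonal entries lie in $(0,1)$. The graph $\mathcal G_R$ is strongly connected, and $\mathcal G_{C^T}$ has a root.

**Remark 1.** The printed assumption in [1] asks only that $\mathcal G_R$ and $\mathcal G_{C^T}$ have a common root. However, Lemma 4, the proof of Theorem 1 and the statement of Theorem 2 in [1] all divide by each entry of the left Perron vector $u$ of $A$. By Lemma 3 below, the printed assumption together with $u>0$ is equivalent to Assumption 4, which is also the graph condition of [5]. Section 4 shows that the convergence theorem fails without $u>0$.

**Algorithm 1** (Zhang, Kui, Ma and Wu [1]).

*Parameters:* $\lambda_t=\lambda_0(t+1)^{-\nu}$ and $d_t^i=d_0^i(t+1)^{-\varsigma^i}$, where $\lambda_0,d_0^i>0$ and $\frac12<\varsigma^i<\nu<1$.

*Initialization:* $\theta_0^i,\psi_0^i\in\mathbb R^d$ are arbitrary and may be random, and $z_0^i$ is the $i$th standard basis vector of $\mathbb R^m$.

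*Iterations:* At time $t$, agent $i$ computes $g_t^i=\nabla f_t^i(\theta_t^i)$ and $h_t^i=1/(m[z_t^i]_i)$. It quantizes $\theta_t^i$ and $\psi_t^i$ with stepsize $d_t^i$, shares the results and $z_t^i$ with its neighbors, and sets

$$
\begin{aligned}
\psi_{t+1}^i&=B_{ii}\psi_t^i+\sum_{j\ne i}B_{ij}Q(\psi_t^j)+\lambda_tg_t^i,\\
\theta_{t+1}^i&=A_{ii}\theta_t^i+\sum_{j\ne i}A_{ij}Q(\theta_t^j)-h_t^i(\psi_{t+1}^i-\psi_t^i),\\
z_{t+1}^i&=\sum_jA_{ij}z_t^j.
\end{aligned} \tag{4}
$$

The graphs enter only through the following textbook fact about Markov chains (cf. [15]), whose proof we include.

**Lemma 3.** Let $P\in\mathbb R^{m\times m}$ be row-stochastic with positive diagonal, and let $\mathcal G_P$ have a root. Then $P^t-\mathbf 1\pi^T=\mathcal O(q^t)$ for some $q\in(0,1)$ and some probability vector $\pi$. Moreover, $\pi_j>0$ if and only if $j$ is a root.

**Proof.** If $j$ is a root, all entries in column $j$ of $P^m$ are at least some $\eta\in(0,1)$. Multiplication by $P$ keeps the entries of a vector inside the interval they span, and multiplication by $P^m$ leaves at most a fraction $1-\eta$ of the length of this interval. Applying this to the standard basis vectors gives geometric convergence and $\pi_j\ge\eta$. If $j$ is not a root, then for some $i$ we have $[P^t]_{ij}=0$ for all $t$, so $\pi_j=0$. ∎

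Apply Lemma 3 to $A$ and $B^T$. Since $[z_t^i]_i=[A^t]_{ii}>0$ and every vertex of $\mathcal G_R$ is a root, there are vectors $u>0$, $v\ge0$ and a number $q\in(0,1)$ with

$$
A^t-\frac{\mathbf 1u^T}m=\mathcal O(q^t),\qquad B^t-\frac{v\mathbf 1^T}m=\mathcal O(q^t),\qquad u_ih_t^i-1=\mathcal O(q^t). \tag{5}
$$

Here $u^TA=u^T$, $Bv=v$ and $u^T\mathbf 1=\mathbf 1^Tv=m$, so $u$ and $v$ are the eigenvectors used in [1].

### 3.1 Convergence Analysis

Put $\bar\theta_t=\frac1m\sum_iu_i\theta_t^i$, $\bar\psi_t=\frac1m\sum_i\psi_t^i$ and $\varsigma=\min_i\varsigma^i$. The following is [1, Theorem 1], with a rate added in part a).

**Theorem 1.** Under Assumptions 1–4, the iterates of Algorithm 1 a.s. have the following properties for every $i\in[m]$.

a) $F(\bar\theta_t)$ converges. Both $\theta_t^i-\bar\theta_t$ and $\psi_t^i-v_i\bar\psi_t$ are $\mathcal O(t^{-\varsigma})$, and hence tend to zero.

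b) $\liminf_{t\to\infty}\|\nabla F(\bar\theta_t)\|=0$, all accumulation points of $\{\bar\theta_t\}$ minimize $F$, and $F(\theta_t^i)\to F^*$.

The proof is given in the Appendix.

**Remark 2.** Step III of the proof in [1] bounds the conditional second moment of $\nabla f_t^i(\theta_t^i)-\nabla f_i(\theta_t^i)$, given the past states, by adding the variances of $t+1$ samples. But those states were computed from the first $t$ samples, so the summands need not be conditionally centered or independent. Lemma 2 avoids this problem because it holds for all $\theta$ in a growing ball at once.

### 3.2 Privacy Analysis

Following [1,5], we measure how far one sample can move the state of an agent.

**Definition 3 (Sensitivity).** Run the updates of agent $i$ on two adjacent datasets, with the same initial state and the same arbitrary incoming values in place of $Q(\theta_t^j)$ and $Q(\psi_t^j)$. The sensitivity $\Delta_t^i$ is the supremum of $\|\psi_t^i-\psi_t'^i\|_1+\|\theta_t^i-\theta_t'^i\|_1$ over all such pairs of runs.

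Note that $\Delta_t^i$ does not depend on the quantization stepsizes.

**Lemma 4.** If $y$ and $y'$ are quantized by (2) with the same dither, then $\mathbb P[Q(y)\ne Q(y')]\le|y-y'|/d_t$.

**Proof.** Say $y\ge y'$. Then $(Q(y)-Q(y'))/d_t$ is a nonnegative integer with mean $(y-y')/d_t$. ∎

**Theorem 2.** Under Assumptions 2–4, for every $T\le\infty$, Algorithm 1 is $(0,\delta^i)$-LDP for agent $i$ whenever

$$
\delta^i\ge\sum_{t<T}\frac{\Delta_t^i}{d_t^i}. \tag{6}
$$

In particular, any prescribed $\delta^i\in(0,1]$ is attained as follows.

1) For finite $T$, it suffices that $\delta^id_0^i\ge\sum_{t<T}(\varrho_{t,\psi}^i+\varrho_{t,\theta}^i)(t+1)^{\varsigma^i}$, where

$$
\varrho_{t,\psi}^i=2d_l\sum_{k<t}B_{ii}^{\,t-1-k}\lambda_k,\qquad
\varrho_{t,\theta}^i=\sum_{k<t}A_{ii}^{\,t-1-k}h_k^i(\varrho_{k+1,\psi}^i+\varrho_{k,\psi}^i).
$$

2) The constant $K_i=\sup_t(t+1)^{1+\nu}\Delta_t^i$ is finite. For $T=\infty$, it suffices that $\delta^id_0^i\ge K_i\sum_{t\ge0}(t+1)^{-(1+\nu-\varsigma^i)}$, and this series converges.

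**Proof.** Run the whole network on two adjacent datasets of agent $i$, using the same dithers. Let $E_t$ be the event that all messages before time $t$ agree in the two runs.

On $E_t$, each agent $j\ne i$ has the same state at time $t$ in both runs, so it sends the same messages. (If the incoming messages are held fixed, this agreement is automatic.) The $z$-variables always agree, and the two values of $(\psi_t^i,\theta_t^i)$ are within $\ell_1$-distance $\Delta_t^i$. The dithers of time $t$ are independent of $E_t$ and of these states. Lemma 4, summed over the $2d$ coordinates, therefore gives $\mathbb P[E_t\setminus E_{t+1}]\le\Delta_t^i/d_t^i$. If the two lists of messages differ, there is a first time at which they do. Hence

$$
\mathbb P[\mathcal M(\mathcal D^i)\in\mathcal S]-\mathbb P[\mathcal M(\mathcal D'^i)\in\mathcal S]\le\mathbb P[\mathcal M(\mathcal D^i)\ne\mathcal M(\mathcal D'^i)]\le\sum_{t<T}\frac{\Delta_t^i}{d_t^i},
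$$

which shows that (6) is sufficient.

It remains to bound $\Delta_t^i$. For two runs as in Definition 3, let $a_t$, $b_t$ and $r_t$ be the $\ell_1$-distances between the two values of $\psi_t^i$, $\theta_t^i$ and $g_t^i$, respectively. Then $a_0=b_0=0$, and (4) gives

$$
a_{t+1}\le B_{ii}a_t+\lambda_tr_t,\qquad b_{t+1}\le A_{ii}b_t+h_t^i(a_{t+1}+a_t). \tag{7}
$$

The gradients are bounded, and at most one of the $t+1$ samples differs, so

$$
r_t\le2d_l,\qquad r_t\le\sqrt d\,Lb_t+\frac{2d_l}{t+1}. \tag{8}
$$

1) Unrolling (7) with $r_t\le2d_l$ gives $a_t\le\varrho_{t,\psi}^i$ and $b_t\le\varrho_{t,\theta}^i$. The stated condition thus implies (6).

2) The sequences $a_t$ and $b_t$ are dominated by the solutions of (7) with equality. Apply Lemma 1 to these solutions, with the scalars $P=B_{ii}$ and $P=A_{ii}$ and with $P_\infty=0$, and then use (8). Since $h_t^i$ is bounded, this yields

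$$
r_t=\mathcal O(t^{-p})\ \Longrightarrow\ a_t+b_t=\mathcal O(t^{-p-\nu})\ \Longrightarrow\ r_t=\mathcal O(t^{-\min\{p+\nu,1\}}).
$$

The premise holds for $p=0$. It therefore holds for $p=\nu$, and then for $p=1$ because $2\nu>1$. Thus $a_t+b_t=\mathcal O(t^{-1-\nu})$. No constant depends on the pair of runs, so $K_i<\infty$. The stated condition implies (6), and the series converges because $\nu>\varsigma^i$. ∎

**Remark 3.** The right side of (6) is the privacy level obtained in [1]. The conditions of [1, Theorem 2] are those above with $\delta^i=1$ and with $h_k^i$ and $K_i$ replaced by upper estimates. We do not rederive the particular estimate of $K_i$ used there, since our proof supplies its own. For a scalar $P\in(0,1)$ and $p\le2$, the series in (1) is at most $4(1-P)^{-3}$. Each use of the first implication above therefore multiplies the constant by at most

$$
\Gamma=4\lambda_0|C_{ii}|^{-3}\big(1+8|R_{ii}|^{-3}\sup\nolimits_th_t^i\big),
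$$

and the three rounds give $K_i\le2d_l\Gamma(1+\sqrt d\,L\Gamma+dL^2\Gamma^2)$.

## 4 An Example on the Graph Condition

This section shows that a common root alone does not ensure convergence of Algorithm 1. Take $m=3$, $d=1$ and

$$
R=C^T=\frac12\begin{pmatrix}-1&1&0\\1&-1&0\\1&0&-1\end{pmatrix},\qquad l_1=l_2=\sqrt{1+\theta^2},\qquad l_3=\theta.
$$

The function $F$ is convex and $F(\theta)\ge|\theta|/3$, so Assumptions 1–3 hold. Agent 1 is a root of $\mathcal G_R=\mathcal G_{C^T}$, and all printed hypotheses of [1] are satisfied. However, $u_3=0$ and $[z_t^3]_3=2^{-t}$. With $s_t=\psi_{t+1}^3-\psi_t^3$, the updates of agent 3 read

$$
\psi_{t+1}^3=\tfrac12\psi_t^3+\lambda_t,\qquad \theta_{t+1}^3=\tfrac12\theta_t^3+\tfrac12Q(\theta_t^1)-\tfrac{2^t}3s_t.
$$

Suppose that $\{\theta_t^1\}$ and $\{\theta_t^3\}$ are both bounded on some sample path. The second equation gives $s_t=\mathcal O(2^{-t})$, and the first then gives $\lambda_{t+1}-\lambda_t=s_{t+1}-\frac12s_t=\mathcal O(2^{-t})$. This contradicts $\lambda_t-\lambda_{t+1}\ge\nu\lambda_0(t+2)^{-1-\nu}$.

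Hence, on every sample path, $F(\theta_t^1)$ or $F(\theta_t^3)$ is unbounded, and statement b) fails. Remark 4 in the Appendix describes a change to the algorithm under which a common root does suffice.

## 5 Conclusion

We have given short proofs of the convergence and privacy guarantees for the algorithm of [1], under the graph condition that its analysis requires. Bounded errors make consensus a deterministic matter, so optimality needs only a scalar supermartingale. Shared dithers reduce privacy to the probability that two runs ever send different messages. One estimate for linear recursions serves both arguments.

## Appendix

We prove Theorem 1 in three steps, which treat the disagreement, the drift of $\bar\theta_t$, and the descent of $F$.

Choose $\gamma\in(1-\nu,\frac12)$. Fix the initial states and a realization of the data for which the conclusion of Lemma 2 holds. By independence and Fubini's theorem, it suffices to prove the theorem with only the dithers random. *The constants below may depend on the fixed quantities, but never on the dithers.*

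Let $\psi_t,\theta_t,g_t$ be the $m\times d$ matrices with rows $\psi_t^i,\theta_t^i,g_t^i$, and let $H_t=\operatorname{diag}(h_t^1,\dots,h_t^m)$. Then (4) becomes

$$
\psi_{t+1}=B\psi_t+\xi_t+\lambda_tg_t,\qquad \theta_{t+1}=A\theta_t+\zeta_t-H_t(\psi_{t+1}-\psi_t), \tag{9}
$$

where $\xi_t$ and $\zeta_t$ have rows

$$
\xi_t^i=\sum_{j\ne i}B_{ij}\big(Q(\psi_t^j)-\psi_t^j\big),\qquad \zeta_t^i=\sum_{j\ne i}A_{ij}\big(Q(\theta_t^j)-\theta_t^j\big).
$$

Let $\mathcal F_t$ be generated by the dithers used before time $t$, so that $\psi_t,\theta_t,g_t$ are $\mathcal F_t$-measurable. By (3), $\xi_t$ and $\zeta_t$ are $\mathcal O(t^{-\varsigma})$ and have mean zero given $\mathcal F_t$.

*Step I: Bound the disagreement.* Since $g_t$ is bounded and $\nu>\varsigma$, the first equation in (9) has the form $\psi_{t+1}=B\psi_t+\mathcal O(t^{-\varsigma})$. Lemma 1 and (5) give

$$
\psi_t^i-v_i\bar\psi_t=\mathcal O(t^{-\varsigma}),\qquad \psi_{t+1}-\psi_t=\mathcal O(t^{-\varsigma}). \tag{10}
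$$

As $H_t$ is bounded, the second equation now reads $\theta_{t+1}=A\theta_t+\mathcal O(t^{-\varsigma})$, and the same lemma gives

$$
\theta_t^i-\bar\theta_t=\mathcal O(t^{-\varsigma}),\qquad \theta_{t+1}-\theta_t=\mathcal O(t^{-\varsigma}). \tag{11}
$$

*Step II: Compute the drift.* Summing the increments in (11) shows that $\|\theta_t^i\|\le t$ from some time on, and this time does not depend on the dithers. Lemma 2, the Lipschitz property and (11) yield

$$
g_t^i=\nabla f_i(\theta_t^i)+\mathcal O(t^{-\gamma})=\nabla f_i(\bar\theta_t)+\mathcal O(t^{-\gamma}). \tag{12}
$$

The finitely many earlier times are absorbed in the constant, since all gradients are bounded. Next, average (9) using $u^TA=u^T$, $u_ih_t^i=1+\mathcal O(q^t)$, (10) and $\mathbf 1^TB=\mathbf 1^T$:

$$
\begin{aligned}
\bar\theta_{t+1}-\bar\theta_t&=\frac1m\sum_iu_i\zeta_t^i-(\bar\psi_{t+1}-\bar\psi_t)+\mathcal O(q^t)\\
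&=\frac1m\sum_i\big(u_i\zeta_t^i-\xi_t^i-\lambda_tg_t^i\big)+\mathcal O(q^t).
\end{aligned}
$$

Together with (12), this gives

$$
\mathbb E[\bar\theta_{t+1}-\bar\theta_t\mid\mathcal F_t]=-\lambda_t\nabla F(\bar\theta_t)+\mathcal O(t^{-\nu-\gamma}). \tag{13}
$$

*Step III: Conclude by descent.* Because $\nabla F$ is $L$-Lipschitz,

$$
F(\bar\theta_{t+1})\le F(\bar\theta_t)+\langle\nabla F(\bar\theta_t),\bar\theta_{t+1}-\bar\theta_t\rangle+\frac L2\|\bar\theta_{t+1}-\bar\theta_t\|^2.
$$

By (11), (13) and $\|\nabla F\|\le d_l$, it follows that

$$
\mathbb E[F(\bar\theta_{t+1})\mid\mathcal F_t]\le F(\bar\theta_t)-\lambda_t\|\nabla F(\bar\theta_t)\|^2+\varepsilon_t,
$$

where $\varepsilon_t=K\big((t+1)^{-\nu-\gamma}+(t+1)^{-2\varsigma}\big)$ for a constant $K$. This sequence is summable, because $\nu+\gamma>1$ and $2\varsigma>1$. Therefore

$$
M_t=F(\bar\theta_t)-F^*+\sum_{k<t}\lambda_k\|\nabla F(\bar\theta_k)\|^2+\sum_{k\ge t}\varepsilon_k
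$$

is a nonnegative supermartingale, and every such process converges a.s. to a finite limit [16, Chapter 11].

Consider a path on which $M_t$ converges. The first sum is nondecreasing and at most $M_t$, so it converges, and then so does $F(\bar\theta_t)$. With (10) and (11), this proves a).

Since $\sum_t\lambda_t=\infty$, convergence of that sum forces $\liminf_t\|\nabla F(\bar\theta_t)\|=0$. The sequence $\{\bar\theta_t\}$ stays in a level set of $F$ and is thus bounded. By convexity,

$$
0\le F(\bar\theta_t)-F^*\le\|\nabla F(\bar\theta_t)\|\,\|\bar\theta_t-\theta^*\|,
$$

so the limit of $F(\bar\theta_t)$ is $F^*$. By continuity, all accumulation points are minimizers. Finally, $|F(\theta_t^i)-F(\bar\theta_t)|\le d_l\|\theta_t^i-\bar\theta_t\|\to0$. This proves b). ∎

**Remark 4.** If $h_t^i$ is replaced by $1$, so that no eigenvector is estimated (as in [2,9]), then Theorem 1 holds under the common-root assumption printed in [1]. Indeed, Step I and (12) are unchanged, and $\sigma=u^Tv/m>0$ by Lemma 3. Put $y_t=\bar\theta_t+\frac1m\sum_iu_i(\psi_t^i-v_i\bar\psi_t)$. By (9) and (10),

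$$
y_t-\bar\theta_t=\mathcal O(t^{-\varsigma}),\qquad y_{t+1}-y_t=\frac1m\sum_i\big(u_i\zeta_t^i-\sigma\xi_t^i-\sigma\lambda_tg_t^i\big).
$$

Thus $y_t$ has increments $\mathcal O(t^{-\varsigma})$ and satisfies (13) with stepsize $\sigma\lambda_t$. Step III applies to $y_t$, and its conclusions pass to $\bar\theta_t$.

## References

[1] Z. Zhang, C. Kui, Q. Ma, and D. Wu. Local differential privacy via dynamic quantization in distributed online stochastic optimization. arXiv:2605.29845, 2026.

[2] S. Pu. A robust gradient tracking method for distributed optimization over directed networks. arXiv:2003.13980, 2020.

[3] Y. Wang and T. Başar. Gradient-tracking-based distributed optimization with guaranteed optimality under noisy information sharing. *IEEE Transactions on Automatic Control*, 68:4796–4811, 2023.

[4] Y. Wang and A. Nedić. Tailoring gradient methods for differentially private distributed optimization. *IEEE Transactions on Automatic Control*, 69, 2024.

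[5] Z. Chen and Y. Wang. Locally differentially private gradient tracking for distributed online learning over directed graphs. arXiv:2310.16105, 2023.

[6] Y. Wang and T. Başar. Quantization enabled privacy protection in decentralized stochastic optimization. *IEEE Transactions on Automatic Control*, 68, 2023.

[7] L. Liu, Y. Kawano, and M. Cao. Design of stochastic quantizers for privacy preservation. arXiv:2403.03048, 2024.

[8] Y. Wang, M. Wang, and X. Cao. Noise-robust distributed optimization over directed graphs with row stochastic matrices. arXiv:2609.29481, 2026.

[9] S. Zhao, S. Song, and Y. Liu. A variance-reduced aggregation based gradient tracking method for distributed optimization over directed networks. arXiv:2307.14776, 2023.

[10] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54:48–61, 2009.

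[11] S. S. Ram, A. Nedić, and V. V. Veeravalli. Distributed stochastic subgradient projection algorithms for convex optimization. arXiv:0811.2595, 2008.

[12] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[14] T. C. Aysal, M. J. Coates, and M. G. Rabbat. Distributed average consensus with dithered quantization. *IEEE Transactions on Signal Processing*, 56, 2008.

[15] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society, 2017.

[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
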